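# Fictitious Play with Bounded Recall in Potential and Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous Fictitious Play when the players remember a bounded number of periods and break ties by a fixed order or at random. It is shown that in almost every two-player weighted potential game, players with the same, sufficiently long recall play one strict pure equilibrium from some stage on, whatever the initial history. No inertia, sampling or noise is needed. The result extends to potential games with pairwise interactions on a forest. If the network has a circuit, or if the recalls of two neighbors differ by a fixed nonzero amount, then for suitable action sets it fails on an open set of games, at infinitely many recall lengths. In pure coordination games, on the other hand, unequal recall can guarantee coordination. Players with recalls $k$ and $m$ coordinate from every history in every $N\times N$ pure coordination game ($N\ge2$) if and only if $k+1$ and $m+1$ are coprime.

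JEL Classification Numbers: C72, D83.

Keywords: Learning, Fictitious Play, Bounded Recall, Potential Games, Pure Coordination Games.

## 1. Introduction

Suppose that a finite game is played again and again, and that each player best replies to the frequencies with which the others have used their actions. If the frequencies cover the whole past, this is the *Fictitious Play* (FP) process of Brown (1951). If they cover only the last $k$ periods, it is *Bounded Fictitious Play* (BFP) with recall $k$. In weighted potential games the beliefs of FP players approach equilibrium (Monderer and Shapley (1996a, 1996b)). This does not mean that an equilibrium is ever played. Fudenberg and Kreps (1993) gave a coordination game in which the beliefs converge while the players miss each other in every period.

Sela and Herreiner (1997) asked when the players actually coordinate, and how the answer depends on their recall. They showed that FP players coordinate in almost every $2\times2$ coordination game, whereas for every $k$ there is an open set of such games in which BFP players with recall $k$ may never do so. For larger games, the standard results on convergence to pure equilibria alter the process. They use incomplete random sampling of the memory (Young (1993)), inertia (Marden, Arslan and Shamma (2009)), or continuous time with a null set of initial conditions removed (Swenson, Murray and Kar (2018)).

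We show that forgetting is enough. In almost every two-player weighted potential game, of any size, every sufficiently long common recall leads from *every* initial history to a strict pure equilibrium (Theorem A). The reason is that along a cycle each player's current action turns out to determine the other's. The two players therefore use their actions with the same list of frequencies, and the mixed equilibria of a generic game have no such symmetry.[1] When the values of the potential are independent with bounded densities, a recall polynomial in the number of actions suffices with high probability (Proposition 2).

Theorem A is proved for pairwise interactions on any forest, provided that neighbors have equal recalls. Theorem B shows that both conditions are needed, if the result is to hold for all action sets. In particular, a difference of one period between two long recalls can keep both players below their minmax payoffs forever, on an open set of coordination games with common payoffs.

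For two-player pure coordination games we obtain an exact criterion for all game sizes and all pairs of recalls (Theorem C). It implies that in these games the same difference of one period always brings about coordination.[2]

---

[1] The first step, that with common recall $k$ every cycle has period dividing $k+1$, is an adaptation of a known energy argument for symmetric automata networks. See Goles and Olivos (1980), Poljak and Sůra (1983), Poljak and Turzík (1986) and, for a threshold automaton with memory, Cosnard, Moumida, Goles and de St. Pierre (1988). These results bound the period. Our concern is whether a nonconstant cycle exists at all.

[2] In a different model, with large populations and random samples, Arigapudi, Heller and Schreiber (2023) find that unequal sample sizes can stabilize miscoordination.

## 2. Preliminaries

There are finitely many players, and player $i$ has a finite action set $S^i$. The players are the vertices of a simple graph $\Gamma$, and $j\sim i$ means that $j$ is a neighbor of $i$. A *potential game on $\Gamma$* is given by a function
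$$P(z)=\sum_i h^i(z^i)+\sum_{\{i,j\}\in\Gamma}P^{ij}(z^i,z^j),\qquad P^{ji}(b,a)=P^{ij}(a,b).$$
Player $i$'s payoff $U^i$ is a positive multiple of $P$ plus a function of the others' actions. When $\Gamma$ is a single edge, these are exactly the two-player weighted potential games. The words "open" and "almost every" refer to the Euclidean space of the numbers $h^i(a)$ and $P^{ij}(a,b)$.

We identify actions with unit vectors and extend $P^{ij}$ bilinearly. Against a mixed profile $p$, player $i$ ranks his actions by
$$u^i(a,p)=h^i(a)+\sum_{j\sim i}P^{ij}(a,p^j).$$

A two-player game with $S^1=S^2$ is a *coordination game* if every profile $(a,a)$ is a strict equilibrium. It is a *pure coordination game* if $(a,a)$ pays $A_a>0$ to player 1 and $B_a>0$ to player 2, and all other payoffs are zero. Such a game need not have a weighted potential, and for it we take $u^i=U^i$.

Let $x(t)$ be the profile played in period $t$. The *initial history* $(x(t))_{t\le0}$ is arbitrary. In each period $t\ge1$, a *BFP player* $i$ with recall $k_i\ge1$ chooses an action $a$ that maximizes the *score*
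$$\sigma^i_a(t)=\sum_{s=1}^{k_i}u^i(a,x(t-s)).$$

We consider two kinds of tie-breaking. Under an *ordered rule*, each player has a fixed ranking of his actions and takes his highest ranked best reply. Under a *random rule*, the players choose independently given the past, and each best reply has probability at least some fixed positive number.

A *cycle* is a periodic sequence $(x(t))_{t\in\mathbb Z}$ that obeys an ordered rule in every period. Since memory is finite, every path of an ordered rule ends in a cycle. A *trap* is a nonconstant cycle along which all best replies are unique. Players who start in a trap stay in it under any tie-breaking.

We say that the recalls $(k_i)$ *settle* the game if every cycle is constant and equal to a strict equilibrium. In that case play is eventually constant at a strict equilibrium, from every history and under every ordered rule.

The same then holds almost surely under every random rule, by the following observation. A memory filled with one strict equilibrium is absorbing, and there are finitely many memory states. Hence, if from every state some sequence of best replies leads to such a memory, a random rule reaches one with probability one.

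## 3. Results

We begin with the cycles of players who have the same recall.

**Proposition 1:** Let all players in a potential game on $\Gamma$ have recall $k$. Then every cycle satisfies $x(t)=x(t-k-1)$ for all $t$. If there are two players with at most $N$ actions each, and $P$ takes values in $\{0,1,\dots,R\}$ with $R\ge1$, then every path of an ordered rule enters its cycle within $2NR(k+1)^3$ periods.

**Proof:** For pure profiles $z,z'$ put
$$\Lambda(z,z')=\sum_i\big[h^i(z^i)+h^i(z'^i)\big]+\sum_{\{i,j\}\in\Gamma}\big[P^{ij}(z^i,z'^j)+P^{ij}(z'^i,z^j)\big],$$
and let
$$E(t)=\sum_{t-k\le s<s'\le t}\Lambda(x(s),x(s')).$$
Since $\Lambda$ is symmetric,
$$E(t)-E(t-1)=\sum_i\Big[\sigma^i_{x^i(t)}(t)-\sigma^i_{x^i(t-k-1)}(t)\Big].$$
Every term on the right is nonnegative.

Number each player's actions $0,1,\dots$ in increasing rank, and let $\rho(t)$ be the sum of the ranks of all actions played in periods $t-k,\dots,t$. If $E(t)=E(t-1)$, then each $x^i(t-k-1)$ is a best reply at $t$, so its rank is at most that of $x^i(t)$. Thus $(E(t),\rho(t))$ increases lexicographically when $x(t)\ne x(t-k-1)$, and is unchanged otherwise. Along a cycle this pair is periodic, which proves the first assertion.

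For the second, take $h=0$ and $P^{12}=P$. The integer $2NE+\rho$ lies in $[0,\,2NR(k+1)^2)$. It increases whenever $x(t)\neq x(t-k-1)$, because $\rho$ changes by less than $2N$ in one period. So among the first $2NR(k+1)^2$ blocks of $k+1$ periods there is one that repeats the preceding block. From then on the path is periodic. ■

Let $p^i$ be the frequency distribution of player $i$'s actions along such a cycle. The memory at $t$ consists of $k+1$ consecutive profiles with one copy of $x(t)$ removed. Therefore
$$\sigma^i_a(t)=(k+1)\,u^i(a,p)-u^i(a,x(t)).\tag{1}$$
In particular, along the cycle each player's action is a function of his neighbors' actions *in the same period*. This leads to our main result.

**Theorem A:** Let $\Gamma$ be a forest, and fix the action sets. For every potential game $G$ on $\Gamma$ outside a closed set of measure zero, there is a number $K(G)$ with the following property. If all recalls are at least $K(G)$ and neighbors have equal recalls, then the recalls settle $G$.

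In particular, in almost every two-player weighted potential game, BFP players with any sufficiently long common recall reach a strict equilibrium from every initial history.

**Proof:** Different components of $\Gamma$ do not interact, so we may assume that $\Gamma$ is a tree and that all players have recall $k$.

Let $Z_0$ be the set of games in which some player is indifferent between two actions against some pure profile. It is a finite union of hyperplanes.

A *pattern* consists of a nonempty set $T^l\subseteq S^l$ for every player $l$, two neighbors $i,j$ with $|T^i|\ge2$, an action $a\in T^i$, and a set $J\subseteq T^j$. A game *admits* the pattern if there is a mixed profile $p$, with each $p^l$ supported within $T^l$, such that
$$p^i(a)=p^j(J),\qquad u^l(\cdot,p)\text{ is constant on }T^l\text{ for every }l.\tag{2}$$

By compactness, the games that admit a given pattern form a closed set. To see that it is null, choose one action in each $T^l$. Fix all parameters of the game except the values of $h^l$ at the remaining actions of the sets $T^l$. There are $D=\sum_l(|T^l|-1)$ such values, and the second condition in (2) expresses them as an affine function of $p$. The first condition confines $p$ to an affine space of dimension $D-1$. Hence these values lie in a proper affine subspace of $\mathbb R^D$, and Fubini's theorem applies.

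Let $Z$ be the union of $Z_0$ and these finitely many sets, and let $G\notin Z$. A constant cycle is a pure equilibrium, and it is strict since $G\notin Z_0$.

Consider a nonconstant cycle with frequencies $p$. Let $T^l$ be the set of actions that player $l$ uses, and call him *active* if $|T^l|\ge2$. By (1), every active player has an active neighbor. The active players induce a forest, so some active player $i$ has exactly one active neighbor $j$. By (1) again, $x^i(t)$ is a function of $x^j(t)$. Choose $a\in T^i$ and let $J\subseteq T^j$ be its inverse image under this function. Then $p^i(a)=p^j(J)$.

Every action in $T^l$ is a best reply in some period. So (1) also gives
$$|u^l(b,p)-u^l(b',p)|\le \frac{2\max|u^l|}{k+1}\qquad(b,b'\in T^l).$$
If nonconstant cycles existed for arbitrarily large $k$, we could pass to a subsequence along which the pattern is fixed and $p$ converges. The limit would satisfy (2), contrary to $G\notin Z$. ■

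The proof gives no value for $K(G)$. The next result shows that for two players a polynomial recall is usually sufficient, although there are exponentially many patterns.

**Proposition 2:** Let two players have at most $N$ actions each, and let $K$ be a positive integer. Suppose that the values $P(a,b)\in[0,1]$ are independent, and that each falls in any interval of length $\ell\ge1/K$ with probability at most $\phi\ell$. Then, with probability at least $1-c\,\phi^3N^4/K$, every common recall $k\ge K$ settles the game. Here $c$ is an absolute constant.

**Proof:** Put $\theta=288e^2\phi^2N^4/K$. Since $\phi\ge1$, we may assume $\theta\le1/2$, as otherwise the bound is trivial for large $c$. The probability that two entries in a row or in a column are equal is at most $\phi N^3/K$. Outside this event all pure equilibria are strict, so it remains to consider nonconstant cycles.

By (1), each player's action in such a cycle determines the other's. So the profiles used are $(a_0,b_0),\dots,(a_d,b_d)$, with $1\le d<N$, distinct rows and distinct columns. Let $w_0,\dots,w_d$ be their frequencies, with $w_0$ the largest, and let $M_{lj}=P(a_l,b_j)$.

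By (1), the coordinates of $Mw$ are within $1/K$ of one another, and hence of their average $w^{\top}Mw$. The same holds for $M^{\top}w$. Define the integers
$$v_l=\lfloor Kw_l\rfloor\ \ (l\ge1),\qquad v_0=K-\sum_{l\ge1}v_l,\qquad\lambda=\lfloor Kw^{\top}Mw\rfloor.$$
Then $v_0\ge K/(d+1)$, and for every $l$,
$$|(Mv)_l-\lambda|\le d+2\le3d,\qquad|(M^{\top}v)_l-\lambda|\le3d.\tag{3}$$
These conditions do not involve $k$.

Fix the profiles, $v$ and $\lambda$. Reveal first the entries $M_{lj}$ with $l,j\ge1$, then the entries $M_{l0}$ and $M_{0l}$ with $l\ge1$, and finally $M_{00}$. By (3), each of the last $2d+1$ entries must fall in an interval of length $6d/v_0\le12d^2/K$ determined by the entries already revealed. Thus (3) has probability at most $(12\phi d^2/K)^{2d+1}$.

There are at most $N^2\cdot N^{2d}/d!$ choices of the profiles, since the last $d$ can be listed in a fixed order. There are $\binom{K+d}{d}\le(2K)^d/d!$ choices of $v$, and at most $2K$ choices of $\lambda$. Using $d!\ge(d/e)^d$, the total probability for a given $d$ is at most
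$$24\phi N^2d^2\left(\frac{\theta d^2}{N^2}\right)^{d}\le24\phi\, d^4\theta^d.$$
The sum over $d\ge1$ is at most a constant times $\phi\theta$. ■

The hypothesis holds for densities bounded by $\phi$. It also holds, with $\phi=2$, for values drawn uniformly from $\{0,1/K,\dots,1\}$. In that case Proposition 1 applies too. With probability $1-O(N^4/K)$, players with recall $K$ and an ordered rule reach a strict equilibrium from every history within $2NK(K+1)^3$ periods.[3]

Theorem A assumes a forest and equal recalls. Can either assumption be dropped? The following theorem shows that neither can.

**Theorem B:** Let $\Gamma$ be a graph, and let an integer $\delta_i$ be given for each player. Suppose that $\Gamma$ contains a circuit, or that $\delta_i\ne\delta_j$ for two neighbors $i,j$. Then there are action sets and a nonempty open set of potential games on $\Gamma$, each of which has a trap with recalls $k_i=k+\delta_i$ for an infinite set of $k$ with bounded gaps.

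For two players, the games with common payoff $P$ in this set can be taken to be coordination games in which, along these traps, both players get less than their minmax payoffs in every period.

**Proof:** If there is an edge with $\delta_i\neq\delta_j$, keep this edge. Otherwise keep a shortest circuit, which has no chords and on which $\delta_i$ is constant. Give every other player a single action, so that his interactions are absorbed in the functions $h^i$. We may thus assume that $\Gamma$ is an edge or a circuit, with players $1,\dots,n$.

Each player will have the action set $\mathbb Z_N$, for a large prime $N$. Let $\bar p$ be the uniform mixed profile. Let $W$ be the space of tuples $(X^1,\dots,X^n)$ of vectors in $\mathbb R^{\mathbb Z_N}$ with equal coordinate sums.

*Step 1: A reduction.* We shall construct the following objects.

- Integer-valued edge functions $\Psi^{ij}(a,b)=\Psi^{ji}(b,a)$ that depend only on $b-a$.
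- Positive integers $r_i$ such that $r_i+\delta_i$ does not depend on $i$.
- A finite set $F$, and a subspace $C\subseteq\mathbb R^F$ that is defined by rational equations and contains the all-ones vector $\mathbf 1$.
- A linear map $\pi$ from $C$ onto $W$, such that $\pi\mathbf 1$ is a positive multiple of $\bar p$.

They will have this property. For every $f\in C$ with positive integer coordinates there is a periodic sequence $x$, whose action counts over a period are $\pi f$, such that for all $i$ and $t$,
$$x^i(t)\text{ is the unique maximizer of }\ a\mapsto\sum_{s=0}^{r_i-1}\sum_{j\sim i}\Psi^{ij}(a,x^j(t+s)).\tag{4}$$

We first show that this is enough. Let $(c_{ij})$ be the adjacency matrix of the circuit if $n$ is odd, and of a perfect matching of $\Gamma$ if $n$ is even. In both cases it is nonsingular. Let $G_\varepsilon$ be the game with $h=0$ and
$$P^{ij}(a,b)=-\Psi^{ij}(a,b)+\varepsilon c_{ij}1_{\{a=b\}}.$$
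At $\bar p$ every player is indifferent among all his actions.

Let $H$ be the space of vectors with sum zero, and $\Pi$ the orthogonal projection on $H$. The linear part of the indifference equations is the map $(\xi^i)_i\mapsto(\Pi\sum_{j\sim i}P^{ij}\xi^j)_i$ on $H^n$. Its determinant is a polynomial in $\varepsilon$ with leading coefficient $\det(c_{ij})^{N-1}\ne0$. Fix a small $\varepsilon>0$ at which it does not vanish.

Every game $G$ near $G_\varepsilon$ then has a profile $p$ near $\bar p$ at which all players are indifferent among all actions. Since $\pi$ is an open map, $p=\pi f^*$ for some strictly positive $f^*\in C$.

The integer points of $C$ form a lattice with compact quotient. A rotation of a torus returns to each neighborhood of zero with bounded gaps. Hence, for any $\eta>0$, there is an infinite set of integers $Q$, with bounded gaps, for which $Qf^*$ is within $\eta$ of an integer point $f\in C$. For large $Q$ this point is positive. Put $X=\pi f$, and let $x$ be the corresponding sequence. For small $\eta$ the coordinate sum of $X^i$ is an integer close to $Q$, so it equals $Q$.

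Give player $i$ the recall $Q-r_i$. These recalls have the form $k+\delta_i$. Since $x$ has period $Q$,
$$\sigma^i_a(t)=Q\,u^i(a,p)+\sum_{j\sim i}P^{ij}(a,X^j-Qp^j)-\sum_{s=0}^{r_i-1}u^i(a,x(t+s)).$$
The first term does not depend on $a$. The second is less than $1/4$ in absolute value when $\eta$ is small. The third, with its sign, is within $1/4$ of the integer-valued function in (4) when $\varepsilon$ is small and $G$ is near $G_\varepsilon$. So $x^i(t)$ is the unique best reply. The sequence is nonconstant because its frequencies are near $\bar p$. It is therefore a trap.

In the two constructions we write $\hat g(\omega)=\sum_s g(s)\omega^s$ for a function $g$ on $\mathbb Z_N$ and an $N$-th root of unity $\omega$.

*Step 2: The circuit.*[4] Number the players in circular order. Let $r_i=1$, $D=\{1,n,\dots,n^{n-1}\}$ and $N>n^{n}$. Put
$$\Psi^{i,i+1}(a,b)=1_{\{b-a\in D\}}\quad(i<n),\qquad\Psi^{1n}(a,b)=1_{\{b-a\in(n-1)D\}},$$
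where $(n-1)D=\{(n-1)e:e\in D\}$. For $(s,e)\in F=\mathbb Z_N\times D$ consider the profile
$$z(s,e)=(s+e,\,s+2e,\,\dots,\,s+ne).$$

At this profile each player's action attains the maximal value 2 in (4). Suppose that an action $a$ of player $i$ also attains 2. Its differences from the two neighboring actions give $e',e''\in D$ with
$$e'+e''=2e\quad\text{if }1<i<n,\qquad e'+(n-2)e=(n-1)e''\quad\text{if }i\in\{1,n\}.$$
These hold in the integers, because $N>n^n$. Each equation expresses an element of $D$ as an average of two elements of $D$, with weights at least $1/(n-1)$. If those two differed, the larger would exceed the average and so be at least $n$ times the average, which is impossible. Hence $e'=e''=e$ and $a=z^i(s,e)$.

Let $C=\mathbb R^F$. Given a positive integer vector $f$, play each $z(s,e)$ exactly $f_e(s)$ times per period, in any order. Then (4) holds. The counts define a linear map $X=\pi f$, with
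$$\hat X^i(\omega)=\sum_{e\in D}(\omega^e)^i\hat f_e(\omega),\qquad i=1,\dots,n.$$
For $\omega\ne1$ the $n$ numbers $\omega^e$ are distinct and nonzero, so this Vandermonde system is invertible. For $\omega=1$ it requires only that the coordinate sums be equal. Thus $\pi$ is onto $W$. By translation invariance, $\pi\mathbf 1$ is uniform.

*Step 3: The edge.* Assume $\delta_2>\delta_1$. Put $r_2=2$ and $r_1=r=2+\delta_2-\delta_1\ge3$.

For each *type* $\tau\in\{1,\dots,r+2\}$ choose numbers $\alpha_\tau,\beta_\tau$, all of them distinct powers of $100r$, and put $\gamma_\tau=\alpha_\tau+\beta_\tau$. For large $N$, an integer combination of the $\alpha$'s and $\beta$'s with coefficients of absolute value at most $10r$ is determined by its residue modulo $N$. All combinations compared below are of this kind. The *degree* of a combination is the sum of its coefficients.

Let $\Psi^{12}(a,b)=\psi(b-a)$, where

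- $\psi=2$ at each $\alpha_\tau$ (degree $1$) and at each $-\beta_\tau$ (degree $-1$);
- $\psi=3$ at each sum of one $\alpha$ and $r-1$ of the $\gamma$'s, repetitions allowed (degree $2r-1$);
- $\psi=0$ elsewhere.

Consider a sequence of types $\tau(t)$ obtained by concatenating the three words $(1,\dots,r-1,\tau)$, $\tau\in\{r,r+1,r+2\}$, in any order. Different positions in a word carry different types, so $\tau(t+r-1)\ne\tau(t)$ for all $t$. Let
$$x^2(t)=x^1(t)+\alpha_{\tau(t)},\qquad x^1(t+1)=x^2(t)+\beta_{\tau(t)}.\tag{5}$$
We check (4) for every such sequence.

Player 2 maximizes $\psi(b-x^1(t))+\psi(b-x^1(t+1))$, and $b=x^2(t)$ gives 4. A single nonzero term gives at most 3. If both terms are nonzero, the degrees of their arguments differ by 2. So the arguments are some $\alpha_\mu$ and $-\beta_\nu$, with $\alpha_\mu+\beta_\nu=\gamma_{\tau(t)}$. This forces $\mu=\tau(t)$ and $b=x^2(t)$.

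Player 1 maximizes $\sum_{s=0}^{r-1}\psi(x^2(t+s)-a)$, and $a=x^1(t)$ gives 5. If some term is nonzero, the $r$ arguments have degrees that increase in steps of 2. A total of 5 or more therefore requires the first argument to be some $\alpha_\mu$, and the last to have $\psi=3$. The last argument is then
$$\gamma_{\tau(t)}+\dots+\gamma_{\tau(t+r-2)}+\big(\alpha_{\tau(t+r-1)}+\alpha_\mu-\alpha_{\tau(t)}\big).$$
The coefficients of the $\beta$'s determine which $\gamma$'s occur, so the bracket must be a single $\alpha$. Since $\tau(t+r-1)\ne\tau(t)$, this forces $\mu=\tau(t)$ and $a=x^1(t)$. This proves (4).

Let $F=\mathbb Z_N\times\{r,r+1,r+2\}$ and $g=\gamma_1+\dots+\gamma_{r-1}$. The element $(s,\tau)$ stands for the $r$ periods generated by the word ending in $\tau$, starting from $x^1=s$. Regard it as an arc from $s$ to $s+g+\gamma_\tau$. For weights $f\in\mathbb R^F$, let $\pi f=(X^1,X^2)$ be the weighted action counts, and let $Y(s)$ be the inflow minus the outflow at $s$. Put $C=\{f:Y=0\}$. Then $\mathbf 1\in C$, and $\pi\mathbf 1$ is uniform.

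A positive integer vector $f\in C$ defines a balanced directed multigraph. It is connected, because $N$ is prime and $g+\gamma_\tau\not\equiv0$. An Euler tour gives a periodic sequence (5) with counts $\pi f$.

It remains to show that $\pi$ maps $C$ onto $W$. The vector $(\hat X^1,\hat X^2,\hat Y)$ is obtained from the three numbers $\hat f_\tau$ by the $3\times3$ matrix with columns
$$\big(\chi(\omega),\ \ \zeta(\omega)+\omega^{g+\alpha_\tau},\ \ \omega^{g+\gamma_\tau}-1\big)^{\top}.$$
Here $\chi(\omega)=\sum_{l=0}^{r-1}\omega^{\gamma_1+\dots+\gamma_l}$, and $\zeta$ accounts for player 2's first $r-1$ actions, which do not depend on $\tau$. The determinant is
$$\chi(\omega)\,\omega^{2g}\det\big(1,\ \omega^{\alpha_\tau},\ \omega^{\gamma_\tau}\big)_{\tau=r,r+1,r+2}.$$
This is an integer polynomial that does not depend on $N$. It is nonzero, since the six exponents $\alpha_\tau+\gamma_{\tau'}$ with $\tau\ne\tau'$ are distinct. Take $N-1$ larger than its degree. Then it vanishes at no $N$-th root of unity $\omega\ne1$, because such a root has degree $N-1$ over $\mathbb Q$. At $\omega=1$ the only restrictions are $\hat Y=0$ and $\hat X^1=\hat X^2$. Hence every element of $W$ is attained with $Y=0$.

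Finally, $\psi(0)=0$ and $\psi\ge0$. So $G_\varepsilon$ and all nearby games with common payoff $P$ are coordination games. Along (5) the payoff is close to $-2$ in every period. The sum $\sum_e\psi(e)$ does not depend on $N$, so for large $N$ uniform play guarantees either player more than $-1$. His minmax payoff is at least that large. ■

Theorems A and B together give a characterization. Fix $\Gamma$ and $(\delta_i)$. The recalls $k+\delta_i$ settle almost every potential game on $\Gamma$ for all large $k$, whatever the action sets, if and only if $\Gamma$ is a forest and $\delta_i=\delta_j$ for all neighbors.

We turn to pure coordination games with arbitrary recalls. Here Proposition 1 is not available, and the following result takes its place.[5]

**Proposition 3:** In a pure coordination game, with any two recalls, every nonconstant cycle consists only of the profiles $(a,b)$ and $(b,a)$, for two actions $a\ne b$.

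**Proof:** A player's score for an action is his diagonal payoff times the *count* of that action in his memory. From one period to the next, only the count of the action just observed can rise, and at most one count falls, by one.

If the players choose the same action, its counts do not fall and no other count rises, so they choose it forever. Hence in a nonconstant cycle they never coordinate. Neither player's action is constant, since the other would then match it.

Call a transition $(a,b)\to(b,a)$ a *swap*. Suppose that one occurs from $t$ to $t+1$. Let $s\ge t+2$, and suppose that only $a$ and $b$ are played in periods $t,\dots,s-1$. Player 1's counts satisfy
$$n_a(s)+n_b(s)\ge n_a(t+1)+n_b(t+1)\ge n_a(t)+n_b(t+1)-1.$$
So $n_a(s)\ge n_a(t)$ or $n_b(s)\ge n_b(t+1)$. Any third action lost to $a$ at $t$ and to $b$ at $t+1$, and its count has not risen since. It therefore still loses at $s$. The same applies to player 2. By induction and periodicity, the cycle uses only $a$ and $b$.

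It remains to show that a swap must occur. Assume that there is none. Add to each score a sufficiently small positive multiple of the action's rank. The chosen action is then the unique maximizer, and different actions of a player have disjoint sets of possible scores. So player $i$'s maximal score $M^i(t)$ determines his action.

Say that a player *copies at $t$* if at $t+1$ he plays his opponent's action of period $t$. If he does not copy, then $M^i(t+1)\le M^i(t)$, with strict inequality if he changes his action.

*Claim.* If player 1 copies at $t$, and his next change of action is from $t'$ to $t'+1$, then he does not copy at $t'$, and $M^1(t'+1)\le M^1(t)$.

Since there is neither coordination nor a swap, the transition at $t$ is
$$(a,b)\to(b,c),\qquad a,b,c\text{ distinct}.\tag{6}$$
Player 2 moves from $b$ to $c$ although his count of $c$ has not risen. So his count of $b$ has fallen by one, and $M^2(t+1)<M^2(t)$.

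In periods $t+1,\dots,t'$ he observes $b$. As long as he also forgets a $b$, his counts stay the same and he plays $c$. The first time he forgets something else, the score of $b$ returns to $M^2(t)$ and he plays $b$. He cannot play $b$ in periods $t+1,\dots,t'$, as that would be coordination. Thus he plays $c$ in these periods, and $b$ or $c$ at $t'+1$.

Player 1's new action at $t'+1$ cannot be $c$, since this would give coordination or a swap. So he does not copy, and his new action is neither $b$ nor $c$. He has observed only $b$ and $c$ in periods $t,\dots,t'$. The score of the new action is therefore no higher than it was at $t$. This proves the Claim, which holds equally for player 2.

Divide each player's play into maximal runs of one action. Call a run *copied* if he enters it by copying. By the Claim, no two copied runs are adjacent, and $M^i$ is nonincreasing along the periods that lie outside copied runs. By periodicity it is constant on those periods. So outside copied runs player 1 uses a single action $a^*$, and player 2 a single action $b^*$.

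Player 1's action is not constant, so he copies at some time. In the transition (6), his run of $a$ precedes a copied run, and player 2 enters his run of $c$ without copying. Hence $a=a^*$ and $c=b^*$. It follows that $a^*\ne b^*$, and that the copied action differs from both.

By symmetry, every action that player 2 copies also differs from $a^*$ and $b^*$. So player 2 never plays $a^*$. But then $a^*$ is never a best reply for player 1, a contradiction. ■

For two actions $a\ne b$ put
$$q_{ab}=\frac{A_b}{A_a+A_b},\qquad p_{ab}=\frac{B_a}{B_a+B_b}.$$
In the mixed equilibrium on $\{a,b\}$, player 2 plays $a$ with probability $q_{ab}$, and player 1 plays $b$ with probability $p_{ab}$.

**Theorem C:** Consider $N\times N$ pure coordination games, $N\ge2$, in which player 1 has recall $k$ and player 2 has recall $m$.

1. A game has a trap if and only if there are $a\ne b$ such that $kq_{ab}$ and $mp_{ab}$ are not integers and
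$$\frac{\lceil kq_{ab}\rceil}{k+1}=\frac{\lceil mp_{ab}\rceil}{m+1}.\tag{7}$$
If there is no such pair, then under every random rule and from every history the players almost surely coordinate from some stage on.
2. The recalls $(k,m)$ settle every game if and only if $k+1$ and $m+1$ are coprime.
3. Almost every game is settled by all but finitely many pairs $(k,m)$.

**Proof:** A constant cycle is a coordinated profile, and hence a strict equilibrium. Consider a nonconstant cycle, with $a,b$ as in Proposition 3, and write $q=q_{ab}$ and $p=p_{ab}$. Let $\xi(t)=1$ if $x(t)=(b,a)$, and $\xi(t)=0$ otherwise.

Player 1's count of $a$ is $n(t)=\xi(t-1)+\dots+\xi(t-k)$. There is a threshold $\kappa\in\{1,\dots,k\}$ such that he plays $b$, so that $\xi(t)=1$, exactly when $n(t)<\kappa$. If $kq$ is not an integer, then $\kappa=\lceil kq\rceil$. Otherwise $\kappa\in\{kq,kq+1\}$.

Put $w(t)=n(t)+\xi(t)$, so that $n(t)\in\{w(t-1)-1,\,w(t-1)\}$. There are three cases.

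- If $w(t-1)=\kappa$, then $w(t)=\kappa$.
- If $w(t-1)<\kappa$, then $\xi(t)=1$ and $w(t)\le\kappa$.
- If $w(t-1)>\kappa$, then $\xi(t)=0$ and $w(t)\ge\kappa$.

Since $\xi$ is periodic and nonconstant, $w$ reaches $\kappa$ and is therefore identically $\kappa$. So $\xi$ has mean $\kappa/(k+1)$.

Player 2 likewise plays $a$ exactly when $\xi(t-1)+\dots+\xi(t-m)$ is below a threshold $\mu\in\{1,\dots,m\}$, which is related to $mp$ in the same way. Hence every nonconstant cycle satisfies
$$\frac{\kappa}{k+1}=\frac{\mu}{m+1}\in(0,1).\tag{8}$$

*Part 1.* Suppose that a pair as in the statement exists, and write the fraction (7) as $u/v$ in lowest terms. Then $v$ divides $k+1$ and $m+1$. Take any $0$–$1$ sequence $\xi$ with period $v$ and $u$ ones per period. The players' relevant counts are $\lceil kq\rceil-\xi(t)$ and $\lceil mp\rceil-\xi(t)$. So the corresponding profiles form a trap.

Suppose that there is no such pair. From any history, follow an ordered rule until a cycle is reached. If it is nonconstant, then (8) implies that $kq$ or $mp$ is an integer, say $kq$. The count $n(t)=\kappa-\xi(t)$ takes both values $\kappa-1$ and $\kappa$. So in some period both $a$ and $b$ are best replies for player 1, and he can match player 2. The common action then remains a best reply for both as long as they keep playing it.

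Thus from every history some sequence of best replies fills the memory with a strict equilibrium. There is no trap, and the observation in Section 2 gives almost sure coordination.

*Part 2.* If $k+1$ and $m+1$ are coprime, (8) is impossible. If they have a common divisor $v\ge2$, take a game with $q_{ab}=p_{ab}=1/v$. Then $k/v$ and $m/v$ are not integers, and both sides of (7) equal $1/v$.

*Part 3.* In almost every game, $q_{ab}$ and $p_{ab}$ are irrational and different for all $a\ne b$. A nonconstant cycle then requires (7). The left side of (7) is within $1/(k+1)$ of $q_{ab}$, and the right side is within $1/(m+1)$ of $p_{ab}$.

Suppose that (7) holds for infinitely many $(k,m)$, with $a,b$ fixed. Along a subsequence, either both recalls tend to infinity, or one is constant and the other tends to infinity. In the first case $q_{ab}=p_{ab}$. In the second, one of these numbers is rational. Both are excluded. ■

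In the game with all diagonal payoffs equal to 1, Theorem C gives a trap for every odd common recall. So the exceptional set in Theorem A cannot be removed. For $k=m$ and $N=2$, condition (7) describes exactly the games that have traps of the kind found by Sela and Herreiner.[6] Every such trap disappears when one of the two players remembers one more period.

---

[3] For FP with unbounded recall, Panageas, Patris, Skoulakis and Cevher (2023) construct games with common integer payoffs of order $N$ in which reaching an approximate equilibrium takes time superexponential in $N$.

[4] The use of sets without arithmetic progressions to exclude unwanted triangles is due to Ruzsa and Szemerédi (1978).

[5] Sela and Herreiner (1997, footnote 8) state without proof that in a pure coordination game each player eventually uses at most two actions. Proposition 3 proves this for two BFP players with an ordered rule.

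[6] Their Proposition 1 calls the set of such games open and dense. By (7) it is open, but for $k\ge2$ it is not dense.
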